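\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Vibrational Control of Linear Networks\\ by Time Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unstable network can sometimes be stabilized without measurements by vibrating the weights of its edges. For linear networks with scalar nodes, Qin, Pasqualetti, Bassett, and van Gerven showed that this is possible if the system matrix is made Hurwitz by a sum of edge perturbations of certain graph-theoretic types, provided that their driver sets are disjoint. We give a short, self-contained proof of this theorem. Each of the perturbations is a sum of terms $-NAN$, where $A$ is the system matrix and $N^2=0$. When the matrices $N$ are vibrated one at a time, these terms add exactly, so disjointness is not needed. We also show that, with no bound on the amplitude or frequency of the zero-mean periodic inputs, such a network is vibrationally stabilizable if and only if every strongly connected component has negative trace.
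\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{ower} grids, neural circuits, and many other networks function only as long as a desired operating state remains stable. Feedback can restore lost stability, but it needs measurements that may be unavailable. Vibrational control avoids measurements by adding fast zero-mean oscillations to the parameters of a system~\cite{Meerkov,BBM}. In a network, the difficulty is that only existing connections can be vibrated.

Qin, Pasqualetti, Bassett, and van Gerven~\cite{QPBG} studied this problem for linear networks with scalar nodes. They identified several types of changes to the edge weights that vibrations can produce on average. Their main result~\cite[Th.~3]{QPBG} states that a network is vibrationally stabilizable if a sum of such changes makes its matrix Hurwitz and the sets of vibrated edges, called driver sets, are mutually disjoint. The proof in~\cite{QPBG} is the only earlier one that we know. It computes a fundamental matrix for each type separately, arranges the inputs in block-diagonal form, and separates their effects by incommensurable frequencies. This paper replaces those steps by a single calculation.

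\textbf{Related work.}
The change of coordinates and the averaging step that we use are classical~\cite{Meerkov,BBM}. The network problem was formulated in~\cite{Nobili}. Individual entries of our correction term $-NAN$ appear there and in~\cite[Lemmas~2--5]{QPBG}, and an analogous quadratic term arises for vibrated mechanical systems~\cite{Bullo}. Combining effects by giving each its own time slot, and averaging a matrix over a finite group, are standard devices in magnetic resonance and dynamical decoupling~\cite{HW,VKL}. We borrow both. Without a network constraint, negative trace is the known criterion for stabilization by vibrations (for nonderogatory matrices)~\cite{Meerkov}, by noise~\cite{ACW}, and by rotation~\cite{CDI}. Periodic inputs were used in~\cite{Gharesifard} to enlarge the graph of a sparse bilinear system.

\textbf{Contribution.}
The contribution is twofold. First, we prove \cite[Th.~3]{QPBG} without its disjointness hypothesis (Theorem~\ref{thm:main}). The proof uses one fundamental matrix, of the form $I+F$ with $F^2=0$, and requires no reordering of nodes. The input has a single period, so stability follows from the transition matrix over that period, and no averaging theorem has to be invoked. The whole argument is in Appendices~\ref{app:avg}--\ref{app:main}. Second, by a separate argument, we show that a linear network with scalar nodes is vibrationally stabilizable exactly when each strongly connected component has negative trace (Theorem~\ref{thm:trace}). This contains the structural condition~\cite[Th.~4]{QPBG} and supplies the necessary and sufficient condition asked for in~\cite{QPBG,Nobili}. Both results use the input class of~\cite{QPBG}, which allows general zero-mean periodic waveforms of any amplitude and frequency.

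\textbf{Notation:}
The \emph{edges} of a matrix $M=[m_{ij}]\in\R^{n\times n}$ are the pairs $(j,i)$ with $j\ne i$ and $m_{ij}\neq0$. The edge $(j,i)$ leaves $j$ and enters $i$. A \emph{trail} is a sequence of distinct consecutive edges, and a \emph{path} is a trail whose nodes are distinct. The matrix $E_{ij}$ has a one in position $(i,j)$ and zeros elsewhere. Thus $E_{ij}E_{k\ell}=0$ for $j\neq k$, and
\begin{equation}\label{eq:units}
E_{ij}ME_{k\ell}=m_{jk}E_{i\ell}.
\end{equation}
The mean of a periodic function $f$ is written $\langle f\rangle$.

\section{Problem Formulation}

We study the network system
\begin{equation}\label{eq:sys}
\dot x=Ax,\qquad A=[a_{ij}]\in\R^{n\times n}.
\end{equation}
Its digraph $\CG$ has the nodes $1,\dots,n$ and the edges of $A$. A matrix is \emph{supported on $\CG$} if its diagonal is zero and all its edges are edges of $\CG$.

As in~\cite{QPBG}, a \emph{vibrational control} is a matrix $W(t)$ whose entries are locally integrable, zero-mean periodic signals
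\begin{equation}\label{eq:form}
w_{ij}(t)=\sum_{\ell=1}^{\infty}\alpha_{ij}^{(\ell)}
\sin\big(\ell\beta_{ij}t+\phi_{ij}^{(\ell)}\big),\quad \beta_{ij}>0,
\end{equation}
with $w_{ij}\equiv0$ whenever $a_{ij}=0$. Every smooth zero-mean periodic signal has the form~\eqref{eq:form}, since it equals its Fourier series.

\begin{definition}[Vibrational stabilizability~\cite{QPBG}]
We call~\eqref{eq:sys} \emph{vibrationally stabilizable} if $\dot x=(A+W(t))x$ is asymptotically stable for some vibrational control $W$.
\end{definition}

\section{Cyclic Inputs and Averaged Systems}

Let $V(s)$ be smooth, $T$-periodic, zero-mean, and supported on $\CG$. For every $\varepsilon>0$, the matrix $V(t/\varepsilon)/\varepsilon$ is a vibrational control, and the controlled system is
\begin{equation}\label{eq:ctrl}
\dot x=\Big(A+\frac1\varepsilon V\Big(\frac t\varepsilon\Big)\Big)x.
\end{equation}
Let $\Psi$ solve $\Psi'=V\Psi$ with $\Psi(0)=I$. We call $V$ a \emph{cyclic input} if, in addition, $\Psi(T)=I$. In that case $\Psi$ is periodic, and we define the \emph{averaged matrix}
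\begin{equation}\label{eq:avg}
\bar A=\langle\Psi^{-1}A\Psi\rangle.
\end{equation}
Its digraph is the functioning network of~\cite{QPBG}. The next lemma is the periodic case of the usual averaging principle. Appendix~\ref{app:avg} recalls its short proof.

\begin{lemma}[Periodic averaging]\label{lem:avg}
If $V$ is a cyclic input and $\bar A$ is Hurwitz, then~\eqref{eq:ctrl} is exponentially stable for all sufficiently small $\varepsilon>0$.
\end{lemma}

\section{Vibrational Modification of Edges}

We first write the perturbations considered in~\cite{QPBG} in terms of the entries of $A$.

\begin{definition}[Basic perturbation]\label{def:basic}
A matrix $D=[d_{ij}]\in\R^{n\times n}$ with zero diagonal is \emph{basic} if it is of one of the following types.
\begin{enumerate}
\item[(P1)] Every edge $(j,i)$ of $D$ is an edge of $\CG$ and satisfies $d_{ij}a_{ji}<0$.
\item[(P2)] $D$ has a single edge $(j,i)$, the graph $\CG$ contains a trail $(j,p),(p,q),(q,i)$, and $a_{ji}=a_{jp}=a_{qi}=0$.
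\item[(P3)] $D$ is supported on $\CG$. Exactly one of its edges, $(j_0,i_0)$, lies on a 2-cycle of $\CG$, and $d_{i_0j_0}a_{j_0i_0}<0$. Each of its other edges enters $i_0$ or leaves $j_0$.
\end{enumerate}
The \emph{driver edges} are $(j,p)$ and $(q,i)$ for type (P2), and the edges of $D$ for the other two types.
\end{definition}

\begin{remark}[Relation to the conditions of~\cite{QPBG}]\label{rem:dict}
In~\cite{QPBG}, an edge $(j,i)$ of $\CG$ belongs to the sign graph $\CG_{\rm uni}$ exactly when $a_{ji}\ne0$, and its sign there is $-\sgn(a_{ji})$. Hence (P1) covers Corollary~3(i) and Lemma~4 of~\cite{QPBG}, without the latter's restriction on trail lengths. Type (P2) is Corollary~3(ii): its three equalities say that the target edge and the two driver edges have no reverse edges. Type (P3) is Lemma~5, where we allow entering and leaving edges to occur together.

Two conventions implicit in~\cite{QPBG} are explicit here. Self-loops are not modifiable edges, as no zero-mean input stabilizes the scalar system $\dot x=x$. Also, the edges in (P3) belong to $\CG$, as Lemma~5 of~\cite{QPBG} vibrates each of them.
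\end{remark}

The three types share one algebraic form.

\begin{lemma}[Square-zero representation]\label{lem:rep}
Every basic perturbation is a finite sum of matrices $-NAN$, where each $N$ is supported on $\CG$ and satisfies $N^2=0$.
\end{lemma}

Appendix~\ref{app:rep} gives the matrices $N$ explicitly. All their edges are driver edges.

\section{Combining Modifications by Time Sharing}

Vibrations that act at the same moment can interfere with each other. We therefore divide the period into $m$ slots and use one matrix in each. For $k=1,\dots,m$, take a nonzero smooth function with compact support in $(\frac{k-1}{m},\frac km)$ that is odd about the midpoint of this interval. Scaling it and extending it with period $1$ gives a function $f_k$ with
\begin{equation}\label{eq:f}
\langle f_k\rangle=0,\qquad \langle f_k^2\rangle=1.
\end{equation}

\begin{lemma}[Control design]\label{lem:share}
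Let $N_1,\dots,N_m$ be supported on $\CG$, with $N_k^2=0$ for every $k$. Then $V=\sum_{k}f_k'N_k$ is a cyclic input, and
\begin{equation}\label{eq:key}
\bar A=A-\sum_{k=1}^mN_kAN_k.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:share}. No relation between different $N_k$ is assumed, so they may share nodes and edges.

\section{Vibrational Stabilizability}

\subsection{General Condition}

\begin{theorem}[Stabilization by basic perturbations]\label{thm:main}
The system~\eqref{eq:sys} is vibrationally stabilizable if some $\Delta\in\R^{n\times n}$ has the following two properties:
\begin{enumerate}
\item[(i)] $A+\Delta$ is Hurwitz;
\item[(ii)] $\Delta$ is a finite sum of basic perturbations.
\end{enumerate}
More precisely, there is then a cyclic input with $\bar A=A+\Delta$, and it makes~\eqref{eq:ctrl} exponentially stable for all sufficiently small $\varepsilon>0$.
\end{theorem}

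By Remark~\ref{rem:dict}, hypotheses (i) and (ii) of~\cite[Th.~3]{QPBG} imply (i) and (ii) above. Theorem~\ref{thm:main} therefore contains that result, and shows that its hypothesis (iii), the disjointness of the driver sets, can be dropped.

\begin{example}
The matrix
$A=\left[\begin{smallmatrix}-1&2\\2&-1\end{smallmatrix}\right]$
has the eigenvalue $1$. Take $N_1=E_{12}$ and $N_2=E_{21}$. By~\eqref{eq:units} and~\eqref{eq:key}, the inputs $v_{12}=f_1'$ and $v_{21}=f_2'$ give
\[
\bar A=A-2E_{12}-2E_{21}=-I.
\]
Both edges are removed on average, and the system is stabilized. The two driver edges have the same end nodes, so their inputs cannot be placed in separate diagonal blocks.
\end{example}

\begin{remark}[Sinusoidal inputs]
If $N_kN_\ell=0$ for all $k$ and $\ell$, the slots are unnecessary. The calculation in Appendix~\ref{app:share} then applies to the orthonormal functions $f_k(s)=\sqrt2\sin(2\pi ks)$. This covers the situation treated in the proofs of~\cite{QPBG}, where different driver sets share no node, no summand of type (P1) contains two consecutive edges, and each summand of type (P3) lies in one row or one column. Such a summand of type (P3) need not be split in Appendix~\ref{app:rep}. In that situation our argument thus also gives a design with one sinusoid per driver edge.
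\end{remark}

\subsection{Necessary and Sufficient Condition}

Theorem~\ref{thm:main} produces a prescribed averaged matrix. If only stability is required, time sharing also gives an exact test. For a strongly connected component $\CC$ of $\CG$, possibly a single node, define its \emph{trace} by $\tau_\CC=\sum_{i\in\CC}a_{ii}$.

\begin{theorem}[Trace condition]\label{thm:trace}
The system~\eqref{eq:sys} is vibrationally stabilizable if and only if $\tau_\CC<0$ for every strongly connected component $\CC$ of $\CG$.
\end{theorem}

The proof is in Appendix~\ref{app:trace}. It is not used for Theorem~\ref{thm:main}. The following special case is immediate.

\begin{corollary}[Stable nodes]\label{cor:nodes}
If $a_{ii}<0$ for all $i$, then~\eqref{eq:sys} is vibrationally stabilizable, whatever its graph and edge weights.
\end{corollary}

The structural result~\cite[Th.~4]{QPBG} reaches this conclusion under the standing assumption $a_{ii}<0$ and three conditions on removable edge sets. Corollary~\ref{cor:nodes} shows that the standing assumption alone suffices.

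\begin{example}
Let $A=-I+2(E_{21}+E_{32}+E_{13})\in\R^{3\times3}$, which has the eigenvalue $1$. Its graph has no 2-cycle, and every trail of length three is closed. There is thus no nonzero basic perturbation, and Theorem~\ref{thm:main} does not apply. The system is nevertheless vibrationally stabilizable, since its only component has trace $-3$.
\end{example}

\section{Conclusion}

The perturbations in the main theorem of~\cite{QPBG} all arise from square-zero matrices, and time sharing makes their effects add. This gives a short proof of that theorem and removes its disjointness hypothesis. For linear networks with scalar nodes, the traces of the strongly connected components decide vibrational stabilizability. The inputs that we construct for this last result may use very many slots and large amplitudes. It would be useful to find economical designs, and to decide stabilizability when the amplitudes are bounded or each edge must carry a single sinusoid.

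\appendices

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

The function $z(s)=\Psi^{-1}(s)x(\varepsilon s)$ satisfies $z'=\varepsilon\Psi^{-1}A\Psi z$. Since $\Psi(0)=\Psi(T)=I$, Picard iteration on $[0,T]$ shows that the transition matrix of~\eqref{eq:ctrl} over its period $\varepsilon T$ is
\[
I+\varepsilon T\big(\bar A+O(\varepsilon)\big).
\]
By continuity of the spectrum, each of its eigenvalues has the form $1+\varepsilon T(\lambda+o(1))$, where $\lambda$ is an eigenvalue of $\bar A$. The squared modulus of this number is $1+2\varepsilon T\operatorname{Re}\lambda+o(\varepsilon)$, which is less than $1$ for small $\varepsilon$. The periodic system~\eqref{eq:ctrl} is then exponentially stable. \qed

\section{Proof of Lemma~\ref{lem:rep}}\label{app:rep}

Suppose that $R=[r_{ij}]$ is supported on $\CG$, that its nonzero entries lie in one row or one column, and that
\[
\gamma:=\tr(AR)=\sum_{i,j}r_{ij}a_{ji}<0.
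\]
Since $R$ has rank one, $R^2=\tr(R)R=0$ and $RAR=\gamma R$. Hence $N=R/\sqrt{-\gamma}$ satisfies $N^2=0$ and $-NAN=R$.

A matrix $D$ of type (P1) is a sum of such matrices $R$, namely its nonzero terms $d_{ij}E_{ij}$. A matrix $D$ of type (P3) is a sum of two: its row $i_0$ and its column $j_0$, each with the common entry $d_{i_0j_0}$ halved. Both have $\gamma=d_{i_0j_0}a_{j_0i_0}/2<0$, because $a_{ji}=0$ for every other edge $(j,i)$ of $D$.

For type (P2), let $N=E_{pj}+cE_{iq}$ with $c=-d_{ij}/a_{qp}$. This matrix is supported on $\CG$. Neither $j$ nor $q$ belongs to $\{p,i\}$, since edges join distinct nodes, so $N^2=0$. By~\eqref{eq:units},
\begin{align*}
NAN&=a_{jp}E_{pj}+ca_{ji}E_{pq}+ca_{qp}E_{ij}+c^2a_{qi}E_{iq}\\
&=ca_{qp}E_{ij}.
\end{align*}
Thus $-NAN=D$. \qed

\section{Proof of Lemma~\ref{lem:share}}\label{app:share}

Put $F=\sum_kf_kN_k$. Then $V=F'$ is smooth, periodic, zero-mean, and supported on $\CG$. In the $k$th slot, both $F$ and $F'$ are multiples of $N_k$, so $F^2=F'F=0$. As $F(0)=F(1)=0$, it follows that
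\[
\Psi=I+F,\qquad \Psi^{-1}=I-F,
\]
and that $V$ is cyclic. Finally, \eqref{eq:f} and $\langle f_kf_\ell\rangle=0$ for $k\neq\ell$ give
\[
\bar A=\langle A+AF-FA-FAF\rangle=A-\sum_kN_kAN_k,
\]
as claimed. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Lemma~\ref{lem:rep} gives $\Delta=-\sum_kN_kAN_k$, with each $N_k$ supported on $\CG$ and $N_k^2=0$. Lemma~\ref{lem:share} provides a cyclic input with $\bar A=A+\Delta$. This matrix is Hurwitz, so Lemma~\ref{lem:avg} applies. \qed

\section{Proof of Theorem~\ref{thm:trace}}\label{app:trace}

Order the nodes so that $A$ is block triangular, with one diagonal block for each strongly connected component. Write $M_\CC$ for the diagonal block of a matrix $M$ indexed by $\CC$.

\emph{Necessity.} For any vibrational control $W$, the matrix $A+W(t)$ and its transition matrix $\Phi(t)$ have the same block triangular form. By Liouville's formula,
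\[
\det\Phi_\CC(t)=\exp\Big(t\,\tau_\CC+\sum_{i\in\CC}\int_0^tw_{ii}(s)\,ds\Big).
\]
The integrals are bounded because each $w_{ii}$ is periodic with zero mean. Hence $\Phi(t)\to0$ forces $\tau_\CC<0$.

\emph{Sufficiency.} We find a Hurwitz average of conjugates of $A$ and then approximate it by time sharing.

\emph{Step 1: a finite group.} Let $\Gamma$ be the set of finite products of matrices $I+cE_{ij}$, where $c\in\R$ and $(j,i)$ is an edge of $\CG$. It is a group, since $(I+cE_{ij})^{-1}=I-cE_{ij}$. For distinct $i,j,k$, we have the standard commutator identity
\[
(I+cE_{ik})(I+E_{kj})(I-cE_{ik})(I-E_{kj})=I+cE_{ij}.
\]
By induction on the length of the path, $I+cE_{ij}\in\Gamma$ for all $c$ whenever there is a path from $j$ to $i$. For distinct $i,j$ in the same component, $\Gamma$ therefore contains
\[
Q_{ij}=(I+E_{ij})(I-E_{ji})(I+E_{ij}).
\]
This matrix sends the basis vectors $e_i,e_j$ to $-e_j,e_i$ and fixes the others. Let $H\subseteq\Gamma$ be the group generated by all such $Q_{ij}$. Its elements are block-diagonal signed permutation matrices, so $H$ is finite.

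\emph{Step 2: a Hurwitz average.} Define
\[
B=\frac1{|H|}\sum_{h\in H}h^{-1}Ah.
\]
This matrix is block triangular, $\tr B_\CC=\tau_\CC$, and $h^\top Bh=h^{-1}Bh=B$ for all $h\in H$. The symmetric matrix $S=B+B^\top$ thus satisfies $Q_{ij}^\top SQ_{ij}=S$. Comparing entries gives $s_{ii}=s_{jj}$ and $s_{ij}=-s_{ij}$ for distinct $i,j\in\CC$. Therefore
\[
B_\CC+B_\CC^\top=\frac{2\tau_\CC}{|\CC|}\,I,
\]
which is negative definite. Every $B_\CC$ is then Hurwitz, and so is $B$.

\emph{Step 3: time sharing.} Write each $h\in H$ as $(I+N_m)\cdots(I+N_1)$, where every $N_k$ has the form $cE_{ij}$ for an edge $(j,i)$ of $\CG$. Let $U_h=\sum_kb_kN_k$, where $b_k$ is smooth, has integral $1$, and has compact support in $(\frac{k-1}m,\frac km)$. Since $e^{N_k}=I+N_k$, the solution of $\Psi_h'=U_h\Psi_h$ with $\Psi_h(0)=I$ satisfies $\Psi_h(1)=h$.

Apply $U_h$ for one unit of time, then the zero input for $L$ units, and then the reversed input $\sigma\mapsto-U_h(1-\sigma)$ for one unit. The total integral of this input is zero. Under it, $\Psi$ moves from $I$ to $h$, rests at $h$, and returns to $I$ along $\Psi_h(1-\sigma)$. Doing this for every $h\in H$ in turn, and repeating periodically, gives a cyclic input of period $|H|(L+2)$. Its averaged matrix is
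\[
\bar A=\frac{LB+K}{L+2},\qquad
K=\frac2{|H|}\sum_{h\in H}\int_0^1\Psi_h^{-1}A\Psi_h\,ds.
\]
Since $K$ does not depend on $L$, we have $\bar A\to B$ as $L\to\infty$. Fix $L$ so large that $\bar A$ is Hurwitz, and apply Lemma~\ref{lem:avg}. \qed

\end{document}
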